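# Recycling Old Evaluations in Composite Fixed Point Problems: An Exact Criterion and Its Failure in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-update method of Combettes and Glaudin solves composite fixed point problems by reusing old operator evaluations, and its analysis rests on concentrating arrays. We ask which ways of reusing evaluations lead to convergence. In Euclidean spaces, and more generally when one operator is demicompact, a rule works for all problems if and only if it works when every operator is the identity of the real line. In infinite dimension this criterion fails, even for problems with a unique solution. We construct a firmly nonexpansive operator $T$ on $\ell^2$ with a single fixed point, and indices $\ell_1(n),\ell_2(n)\to+\infty$ that pass the scalar test, such that the iteration $x_{n+1}=T((x_{\ell_1(n)}+x_{\ell_2(n)})/2)$ has a weak cluster point that is not a fixed point. We also characterize concentrating arrays, which yield weak convergence in every dimension. Applications to asynchronous splitting and to Mann's process are given.

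## 1. Introduction

Let $\mathcal H$ be a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$. An operator on $\mathcal H$ is *averaged* if it has the form $(1-\alpha)\mathrm{Id}+\alpha R$, where $\alpha\in\,]0,1[$ and $R$ is nonexpansive. It is *firmly nonexpansive* if one can take $\alpha=1/2$. Our starting point is the following problem of Combettes and Glaudin [5].

**Problem 1.1.** Let $\omega_1,\dots,\omega_m$ be strictly positive numbers with sum $1$ and let $T_0,\dots,T_m$ be averaged operators on $\mathcal H$. Find a point in $C=\operatorname{Fix}\big(T_0\circ\sum_{i=1}^m\omega_iT_i\big)$.

At iteration $n$, the method of [5] evaluates $T_0$ and a block $(T_i)_{i\in I_n}$, and it keeps the last available value of the other operators. Up to initialization and errors, it reads
$$x_{n+1}=T_0\Big(\sum_{i=1}^m\omega_iT_ix_{\ell_i(n)}\Big),\tag{1.1}$$
where $\ell_i(n)$ is the last activation time of $T_i$. Weak convergence is proved in [5] when, for some $K$, any $K$ consecutive blocks cover $\{1,\dots,m\}$. The key step is that the weights given to past iterates then form a concentrating array in the sense of Combettes and Pennanen [6].

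Nothing in (1.1) requires the recycled evaluation to be the most recent one. It could have been delayed, it could arrive out of order, or it could be a mean of several evaluations. This leads to the scheme
$$(\forall n\in\mathbb N)\quad\left\lfloor\begin{array}{l}t_{i,n}=T_ix_n+e_{i,n}\qquad(1\le i\le m)\\[1mm] x_{n+1}=T_0\Big(\displaystyle\sum_{i=1}^m\omega_i\sum_{j=0}^n\mu^i_{n,j}t_{i,j}\Big)+e_{0,n},\end{array}\right.\tag{1.2}$$
in which the $e_{i,n}$ are errors and only those $t_{i,j}$ that receive some weight are computed. We require only that each array $(\mu^i_{n,j})$ be *regular*: its entries are nonnegative, its rows sum to $1$, and $\lim_n\mu^i_{n,j}=0$ for every $j$. Thus every evaluation is eventually forgotten. The weights and the arrays together form a *rule*. Our question is which rules make (1.2) converge.

Earlier work deals with particular rules or particular operators.

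- If $m=1$ and $T_1=\mathrm{Id}$, then (1.2) is Mann's mean value process [13]. It has been studied for segmenting arrays [10], concentrating arrays and their extensions [6, 4], arrays of Halpern type [15], and linear operators [7].
- If $\mu^i_{n,\ell_i(n)}=1$, where $n\ge\ell_i(n)\to+\infty$, we obtain (1.1) in the totally asynchronous regime of [3]. Unbounded delays are handled for a related method in [11] by adapting the step size to them. The closest result is [14, Theorem 3.4]. It concerns a proximal gradient instance in Euclidean spaces, and requires a unique minimizer or bounded delays.
- The Hilbert space counterexamples of [9, 12, 2] concern strong convergence. Their iterates do converge weakly to a fixed point.

In Section 2 we characterize concentrating arrays and introduce a scalar test, called ergodicity. In Section 3 we show that this test is necessary and sufficient for convergence under demicompactness. Section 4 shows that, in $\ell^2$, an ergodic rule may produce cluster points that are not solutions. Hence the rules that yield weak convergence in every Hilbert space include the concentrating ones and form a proper subclass of the ergodic ones; we do not determine this intermediate class. Applications appear in Section 5.

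**Notation and background.** The projector onto a nonempty closed convex set $D$ is $\operatorname{proj}_D$, and $d_D$ is the distance to $D$. We set $\omega=\min_i\omega_i$. The following facts are found in [1].

- **(F1)** If $T$ is averaged and $A=\mathrm{Id}-T$, there exists $\beta\in\,]0,1]$ such that $\|Tx-Ty\|^2+\beta\|Ax-Ay\|^2\le\|x-y\|^2$. Moreover, $\|Ax-Ay\|^2\le2\langle x-y\mid Ax-Ay\rangle$.
- **(F2)** If $T_0,\dots,T_m$ have a common fixed point, then $C=\bigcap_{i=0}^m\operatorname{Fix}T_i$.
- **(F3)** If $T$ is nonexpansive, $w_n\rightharpoonup w$, and $w_n-Tw_n\to0$, then $Tw=w$.
- **(F4)** If $C\neq\varnothing$, $(\|x_n-z\|)$ converges for every $z\in C$, and all weak cluster points of $(x_n)$ lie in $C$, then $(x_n)$ converges weakly.
- **(F5)** Every monotone subset of $\mathcal H\times\mathcal H$ lies in the graph of a maximally monotone operator $B$. The resolvent $J_B=(\mathrm{Id}+B)^{-1}$ is everywhere defined and firmly nonexpansive.

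## 2. Concentrating arrays and ergodic rules

The *mean array* of a rule is $\mu_{n,j}=\sum_i\omega_i\mu^i_{n,j}$. A single regular array is regarded as a rule with $m=1$.

**Definition 2.1.**

(i) [6] A regular array $(\mu_{n,j})$ is *concentrating* if every sequence $(\xi_n)$ in $[0,+\infty[$ converges whenever
$$(\forall n\in\mathbb N)\quad\xi_{n+1}\le\sum_{j=0}^n\mu_{n,j}\xi_j+\varepsilon_n\tag{2.1}$$
for some summable sequence $(\varepsilon_n)$ in $[0,+\infty[$.

(ii) A *test sequence* is a sequence generated by (1.2) with $\mathcal H=\mathbb R$, $T_0=\dots=T_m=\mathrm{Id}$, and finitely many nonzero errors. A rule is *ergodic* if all its test sequences converge.

With a rule we associate a decreasing Markov chain on $\mathbb N$. From state $n+1$ it makes the *move* $(i,j)$, which leads to state $j$, with probability $\omega_i\mu^i_{n,j}$. It stops at $0$. For the chain started at $n$, we define:

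- $g_{n,k}$, the probability of visiting $k$;
- $h^N_n(i,j)$, for $j\le N<n$, the probability of entering $\{0,\dots,N\}$ by the move $(i,j)$;
- $\pi_n(J,N)=\sum_i\sum_{j\le J}h_n^N(i,j)$, for $J\le N<n$, the probability of avoiding $\{J+1,\dots,N\}$.

Given real numbers $(\chi_{i,j})_{j\le N}$, consider the recursion
$$(\forall n\ge N)\quad\xi_{n+1}\le\sum_i\omega_i\Big(\sum_{j\le N}\mu^i_{n,j}\chi_{i,j}+\sum_{j=N+1}^n\mu^i_{n,j}\xi_j\Big).\tag{2.2}$$
Conditioning on the first move shows that $\sum_{i,j}h^N_n(i,j)\chi_{i,j}$ satisfies (2.2) with equality, and this identity also holds for vectors $\chi_{i,j}$. By induction, (2.2) implies
$$(\forall n>N)\quad\xi_n\le\sum_{i,j}h_n^N(i,j)\chi_{i,j}.\tag{2.3}$$

**Lemma 2.2.** *Suppose that $\sum_{n\ge j}\mu_{n,j}<+\infty$ for every $j$. Let $\mathbb K\subset\mathbb N$ be an infinite set such that $c=\inf_{k\in\mathbb K}\liminf_ng_{n,k}>0$, and let $(\xi_n)$ be as in (2.1). Then $\xi_k\to\limsup_n\xi_n$ as $k\to+\infty$ in $\mathbb K$.*

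*Proof.* Replacing $\xi_n$ by $\xi_n+\sum_{k\ge n}\varepsilon_k$, we may assume that $\varepsilon_n\equiv0$. Then $\xi_n\le\xi_0$ for every $n$. Set $\overline\xi=\limsup\xi_n$ and $M_J=\sup_{j>J}\xi_j$.

Let $J<k<n$ with $k\in\mathbb K$. The chain enters $\{0,\dots,k\}$ at $k$ with probability $g_{n,k}$. It enters at a state in $\{0,\dots,J\}$ with probability at most $r_{J,k}=\sum_{p\ge k}\sum_{j\le J}\mu_{p,j}$. Hence (2.3) gives
$$\xi_n\le M_J-g_{n,k}(M_J-\xi_k)+r_{J,k}\xi_0.$$
Letting $n\to+\infty$, we obtain $c(\overline\xi-\xi_k)\le M_J-\overline\xi+r_{J,k}\xi_0$. It remains to let $k\to+\infty$ and then $J\to+\infty$. ∎

Sufficient conditions for concentration are given in [6] and [5, Proposition 2.3]. Here is the exact condition.

**Theorem 2.3.** *A regular array is concentrating if and only if*
$$\liminf_{k\to+\infty}\ \liminf_{n\to+\infty}\ g_{n,k}>0.\tag{2.4}$$
*In that case its columns are summable.*

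*Proof.* Assume (2.4). For $n>j$ we have $\sum_{p\ge j}g_{n,p+1}\mu_{p,j}=g_{n,j}\le1$. By Fatou's lemma the columns are summable. Lemma 2.2, with a cofinite set $\mathbb K$, then shows that the array is concentrating.

Conversely, let the array be concentrating. Each sequence $(g_{n,k})_n$ satisfies (2.1) with at most one nonzero error, so it has a limit $g_k$. Suppose that $\liminf g_k=0$. We can then choose $k_1<n_1<k_2<n_2<\cdots$ such that $g_{k_p}<2^{-p-1}$ and $\sum_{q\le p}g_{n_p,k_q}\le1/2$.

Let $\xi_n$ be the probability that the chain started at $n$ visits none of the states $k_p$. Then (2.1) holds without errors, while $\xi_{k_p}=0$ and $\xi_{n_p}\ge1/2$. This is a contradiction. ∎

**Corollary 2.4.** *A rule is ergodic if its mean array has summable columns and $\limsup_k\liminf_ng_{n,k}>0$.*

*Proof.* A test sequence $(\xi_n)$ is bounded, say by $M$, and $(|\xi_{n+1}-\sum_j\mu_{n,j}\xi_j|)$ is summable. Apply Lemma 2.2 to $M+\xi_n$ and to $M-\xi_n$. Along $\mathbb K$, the sequence converges both to its upper limit and to its lower limit. ∎

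Ergodic rules obey a zero–one law. A chain started far away either skips long intervals $\{J+1,\dots,N\}$ with probability close to $1$, or it almost never skips them.

**Proposition 2.5.** *For an ergodic rule, the following are true.*

*(i) The limits $h^N(i,j)=\lim_nh^N_n(i,j)$ and $\pi(J,N)=\lim_n\pi_n(J,N)$ exist.*

*(ii) As $N\to+\infty$, they decrease to limits $a(i,j)$ and $\lambda_J=\sum_i\sum_{j\le J}a(i,j)$, respectively.*

*(iii) The number $\lambda=\lim_J\lambda_J$ is $0$ or $1$.*

*Proof.* (i): The sequence $(h^N_n(i,j))_{n>N}$ is the tail of a test sequence. Indeed, take $e_{i,j}=1$, choose $x_0$ and $(e_{0,n})_{n<N}$ so that $x_0=\dots=x_N=0$, and let the other errors vanish.

(ii): If $j\le N\le N'$, a chain that enters $\{0,\dots,N'\}$ by the move $(i,j)$ also enters $\{0,\dots,N\}$ by that move.

(iii): Let $J\le N\le J'\le N'<n$. Conditioning on the state at which the chain enters $\{0,\dots,N'\}$ gives
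$$\pi_n(J,N)\ge\pi_n(J,N')+\big(1-\pi_n(J',N')\big)\inf_{k>J'}\pi_k(J,N).$$
Let $n,N',J',N,J$ tend to $+\infty$ in this order. We obtain $\lambda\ge\lambda+(1-\lambda)\lambda$. ∎

## 3. Solving Problem 1.1 with recycled evaluations

As in [5], an operator $T$ is *demicompact* if every bounded sequence $(w_n)$ for which $(w_n-Tw_n)$ converges has a strongly convergent subsequence. This is automatic in Euclidean spaces.

**Assumption 3.1.** The set $C$ is nonempty, the arrays $(\mu^i_{n,j})$ are regular, and $\sum_n\sum_{i=0}^m\|e_{i,n}\|<+\infty$.

**Theorem 3.2.** *Under Assumption 3.1, let $x_0\in\mathcal H$ and let $(x_n)$ be generated by (1.2).*

*(i) The sequence $(x_n)$ is bounded.*

*(ii) If the mean array satisfies (2.4), then $(x_n)$ converges weakly to a point in $C$.*

*(iii) Suppose that one of $T_0,\dots,T_m$ is demicompact.*

- *(a) We have $d_C(x_n)\to0$.*
- *(b) If the rule is ergodic, then $(x_n)$ converges strongly to a point in $C$.*

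*Proof.* We begin with two reductions. Fix $z\in C$ and set $u_i=T_iz-z$ for $1\le i\le m$. Replace $T_i$ by $T_i-u_i$ and $T_0$ by $T_0(\cdot+\sum_i\omega_iu_i)$. This changes neither $C$ nor $(x_n)$, and it preserves averagedness and demicompactness. All the new operators fix $z$. By (F2), we may therefore assume that $C=\bigcap_{i=0}^m\operatorname{Fix}T_i$.

By induction, $\|x_n-z\|\le\|x_0-z\|+\sum_{k<n}\sum_i\|e_{i,k}\|$, which proves (i). Likewise, deleting the errors of index at least $N_0$ moves each iterate by at most $\sum_{k\ge N_0}\sum_i\|e_{i,k}\|$. The remaining assertions are stable under uniform limits of sequences. We may thus assume that $e_{i,n}=0$ for $n\ge N_0$.

Set $A_i=\mathrm{Id}-T_i$. These operators are $2$-Lipschitzian and vanish on $C$. Write $\mathsf E_n\chi_{i,j}=\sum_{i,j}\omega_i\mu^i_{n,j}\chi_{i,j}$ and $y_n=\mathsf E_nt_{i,j}$, so that $x_{n+1}=T_0y_n$ for $n\ge N_0$.

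Let $(q_j)$ be a bounded sequence in $C$, and set $\bar q_n=\mathsf E_nq_j\in C$ and $v_n=x_{n+1}-\bar q_n$. We apply (F1) to $T_0$, then the variance identity to $y_n-\bar q_n=\mathsf E_n(t_{i,j}-q_j)$, and then (F1) to $T_1,\dots,T_m$. This gives constants $\beta>0$ and $\kappa$ such that, for $n\ge N_0$,
$$\|v_n\|^2+\beta\Theta_n\le\sum_{j=0}^n\mu_{n,j}\|x_j-q_j\|^2+\kappa\sum_{j<N_0}\mu_{n,j},\tag{3.1}$$
where
$$\Theta_n=\|A_0y_n\|^2+\mathsf E_n\|A_ix_j\|^2+\mathsf E_n\|t_{i,j}-q_j-y_n+\bar q_n\|^2.$$
Note that $y_n-x_{n+1}=A_0y_n$ and $t_{i,j}-x_j=e_{i,j}-A_ix_j$. Hence, along any subsequence on which $\Theta_n\to0$, we have for $1\le i\le m$
$$A_0x_{n+1}\to0,\qquad\sum_j\mu^i_{n,j}\|A_ix_j\|\to0,\qquad\sum_j\mu^i_{n,j}\|x_j-q_j-v_n\|\to0.\tag{3.2}$$

(ii): We argue as in [5, 6]. Take $q_j\equiv z\in C$. By Theorem 2.3, the last term of (3.1) is summable and $(\|x_n-z\|)$ converges. By regularity, $\Theta_n\to0$. In turn, (3.2) gives $A_0x_{n+1}\to0$ and
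$$\|A_ix_{n+1}\|\le\sum_j\mu^i_{n,j}\big(\|A_ix_j\|+2\|x_j-x_{n+1}\|\big)\to0\qquad(1\le i\le m).$$
We conclude with (F3) and (F4).

(iii)(a): We use two observations. First, if $(w_n)$ is bounded and $A_iw_n\to0$ for all $i\in\{0,\dots,m\}$, then by demicompactness $(w_n)$ is relatively compact and its cluster points lie in $C$.

Second, for a convex combination $\bar w=\sum_j\tau_jw_j$, (F1) yields
$$\sum_j\tau_j\|A_iw_j-A_i\bar w\|^2\le2\sum_j\tau_j\langle w_j-\bar w\mid A_iw_j\rangle.$$
Thus, for convex combinations of points in a fixed bounded set,
$$\sum_j\tau_j\|A_iw_j\|\to0\quad\Rightarrow\quad A_i\bar w\to0.\tag{3.3}$$

Now take $q_j=\operatorname{proj}_Cx_j$, set $s=\limsup d_C(x_n)$, and restrict $n$ to a subsequence on which $d_C(x_{n+1})\to s$. The right-hand side of (3.1) has upper limit at most $s^2$, and $\|v_n\|\ge d_C(x_{n+1})$. Hence $\|v_n\|\to s$ and (3.2) holds.

Set $w_n=\bar q_n+\omega v_n$. This is a convex combination of $\bar q_n$ and $x_{n+1}$, so $A_0w_n\to0$ by (3.3). For $1\le i\le m$, (3.2) shows that $w_n$ differs by a null sequence from the convex combination
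$$\sum_j\omega\mu^i_{n,j}x_j+\sum_j(\mu_{n,j}-\omega\mu^i_{n,j})q_j.$$
Therefore $A_iw_n\to0$ as well, and $d_C(w_n)\to0$. Since $d_C(x_{n+1})\le d_C(w_n)+(1-\omega)\|v_n\|$, we obtain $s\le(1-\omega)s$. Thus $s=0$.

(iii)(b): By (a), $A_ix_n\to0$ for every $i$. Hence $(x_n)$ is relatively compact, its cluster points lie in $C$, and $t_{i,n}-x_n\to0$. We treat the two cases of Proposition 2.5(iii). Let $\varepsilon\in\,]0,1[$.

*Case $\lambda=0$.* Choose $J\ge N_0$ such that $d_C(t_{i,j})\le\varepsilon$ for all $i$ and all $j>J$. Then choose $N\ge J$ such that $\pi(J,N)\le\varepsilon$. The points
$$w_n=\sum_{i,j}h^N_n(i,j)\operatorname{proj}_Ct_{i,j}\qquad(n>N)$$
lie in $C$ and converge. Since all the operators fix them, $\xi_n=\|x_n-w_n\|$ satisfies (2.2) with $\chi_{i,j}=d_C(t_{i,j})$. By (2.3),
$$\limsup\|x_n-w_n\|\le\varepsilon\Big(1+\sup_{i,j}d_C(t_{i,j})\Big).$$
As $\varepsilon$ is arbitrary, $(x_n)$ is a Cauchy sequence.

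*Case $\lambda=1$.* Set $b=\sum_{i,j}a(i,j)t_{i,j}$. We show that $x_n\to\operatorname{proj}_Cb$, so that $b$ acts like the anchor in Halpern's method. After a translation, $\operatorname{proj}_Cb=0$ and hence $\langle b\mid x\rangle\le0$ for $x\in C$. Let $R\ge1$ bound all the norms $\|t_{i,j}\|$.

By relative compactness, there is a polytope $D$ such that $0\in D\subset C$ and $\limsup d_D(x_n)<\varepsilon$. By convexity and regularity, $\limsup d_D(y_n)<\varepsilon$. Let $P$ be the projector onto the span of $D$, and let $p$ be a relative interior point of $D$ with $\|p\|<\varepsilon$. Choose $N\ge N_0$ such that $\lambda_N\ge1-\varepsilon$, and set, for $n>N$,
$$b_n=\sum_{i,j}h^N_n(i,j)t_{i,j},\qquad b'=\lim b_n,\qquad w_n=p+P(b_n-b').$$
Since $h^N(i,j)\ge a(i,j)$ for $j\le N$, we have $\|b'-b\|\le2R\varepsilon$. Since $w_n\to p$ within the span of $D$, there exists $M\ge N$ such that
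$$(\forall n\ge M)\quad w_{n+1}\in D,\qquad\|w_{n+1}\|\le\varepsilon,\qquad d_D(y_n)\le\varepsilon.$$

Let $n\ge M$ and $r_n=y_n-w_{n+1}$. The recursion satisfied by $(b_n)$ gives $r_n=\mathsf E_nc_{i,j}$, where
$$c_{i,j}=\begin{cases}(\mathrm{Id}-P)t_{i,j}+Pb'-p,&\text{if }j\le N;\\ t_{i,j}-w_j,&\text{if }j>N.\end{cases}$$
Consequently,
$$\|x_{n+1}-w_{n+1}\|^2\le\|r_n\|^2=\mathsf E_n\big(2\langle c_{i,j}\mid r_n\rangle-\|r_n\|^2\big).\tag{3.4}$$
The term in parentheses is at most $\|c_{i,j}\|^2$. This is at most $\|x_j-w_j\|^2$ if $j>M$, and at most $16R^2$ if $N<j\le M$.

For $j\le N$, set $f_n=\operatorname{proj}_Dy_n$. Then $\|f_n\|\le R$, $\|r_n-f_n\|\le2\varepsilon$, $\|c_{i,j}\|\le3R$, and
$$\langle c_{i,j}\mid f_n\rangle=\langle b'-p\mid f_n\rangle\le3R^2\varepsilon.$$
So in this case the term in parentheses is at most $18R^2\varepsilon$.

We now apply (2.3) to (3.4), with $M$ in place of $N$. Since $\pi(N,M)\ge\lambda_N$,
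$$\limsup\|x_n-w_n\|^2\le18R^2\varepsilon+16R^2\big(1-\pi(N,M)\big)\le34R^2\varepsilon.$$
Thus $\limsup\|x_n\|\le\varepsilon+R\sqrt{34\varepsilon}$, and $x_n\to0$. ∎

**Corollary 3.3.** *For a rule, the following are equivalent. In (ii) and (iii), the data range over all those satisfying Assumption 3.1.*

*(i) The rule is ergodic.*

*(ii) Iteration (1.2) converges strongly to a solution whenever one of the operators is demicompact.*

*(iii) Iteration (1.2) converges whenever $\mathcal H$ is finite-dimensional.*

*Proof.* The implication (i)⇒(ii) is Theorem 3.2(iii)(b). The implications (ii)⇒(iii)⇒(i) follow from the definitions. ∎

By Theorem 3.2(iii)(a), under demicompactness *every* rule converges when the solution is unique.

## 4. Failure of weak convergence in infinite dimension

The counterexample rests on two lemmas. As in Genel and Lindenstrauss [9], we first prescribe an orbit and then obtain the operator from an extension theorem. By the familiar device of adding orthogonal coordinates, the prescribed orbit needs to be only approximately consistent. Its defects then accumulate in *squared* distances.

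**Lemma 4.1.** *Let $(p_v,b_v,\eta_v)_{v\in V}$ be a family in $\mathcal H\times\mathcal H\times[0,+\infty[$ such that*
$$(\forall v\in V)(\forall w\in V)\quad\langle p_v-p_w\mid b_v-b_w\rangle\ge-\eta_v-\eta_w.\tag{4.1}$$
*Then there is a firmly nonexpansive operator $R$ on $\mathcal H$ such that*
$$(\forall y\in\mathcal H)(\forall v\in V)\quad\|Ry-p_v\|^2\le\|y-p_v-b_v\|^2+4\eta_v.\tag{4.2}$$

*Proof.* Let $(f_v)$ be the canonical basis of $\ell^2(V)$. By (4.1), the pairs $(p_v+\sqrt{\eta_v}f_v,\;b_v+\sqrt{\eta_v}f_v)$ form a monotone set in $\mathcal H\oplus\ell^2(V)$. By (F5), some firmly nonexpansive operator $J$ maps $p_v+b_v+2\sqrt{\eta_v}f_v$ to $p_v+\sqrt{\eta_v}f_v$ for every $v$.

Set $R=\operatorname{proj}_{\mathcal H}\circ J|_{\mathcal H}$. This operator is firmly nonexpansive, and $\|Ry-p_v\|\le\|y-p_v-b_v-2\sqrt{\eta_v}f_v\|$. Squaring gives (4.2). ∎

The steps of an ordinary orbit of a nonexpansive operator never increase in length. The next lemma shows how taking midpoints circumvents this. It describes a bump that travels along a binary tree toward the root, with speed of order $l^{-2/3}$ at depth $l$. Taking a midpoint cuts off the rear of the bump. The cut yields a first-order gain in (4.1), which pays for the acceleration, and it costs only a second-order defect.

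Let $W$ be the set of finite words over $\{-1,1\}$. The length of $\nu\in W$ is $|\nu|$, and $\nu^+,\nu^-$ are its two one-letter extensions.

**Lemma 4.2.** *Let $\delta>0$. There exist a separable Hilbert space $\mathcal G$, vectors $(z_\nu)_{\nu\in W}$ with $1/2\le\|z_\nu\|\le1$, and positive numbers $(\zeta_l)_{l\in\mathbb N}$ with $\sum_l\zeta_l\le\delta$, such that the vectors $c_\nu=(z_{\nu^+}+z_{\nu^-})/2-z_\nu$ have the following properties.*

*(i) $\langle z_\nu\mid c_\nu\rangle\ge-\zeta_{|\nu|}$ for every $\nu$.*

*(ii) $\langle z_\nu\mid c_{\nu'}\rangle+\langle z_{\nu'}\mid c_\nu\rangle\le\zeta_{|\nu|}+\zeta_{|\nu'|}$ for all $\nu,\nu'$.*

*(iii) $\chi_l=\sup\{|\langle z_\nu\mid c_{\nu'}\rangle|:|\nu|=l,\ \nu'\in W\}$ tends to $0$.*

*(iv) $\mathcal G$ has an orthonormal basis each element of which is orthogonal to all but finitely many $z_\nu$.*

*Proof.* Fix an integer $L\ge216$ and set
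$$s_l=(L+l)^{1/3},\qquad\sigma_l=\frac1{3s_l^2},\qquad\theta_l=s_l-\frac3{s_l},\qquad\zeta_l=20\sigma_l^2.$$
We take $L$ so large that $\sum_l\zeta_l\le\delta$. Note that $s_l\ge6$ and that $\theta_l$ increases to $+\infty$. Taylor's formula gives $0\le\sigma_l-(s_{l+1}-s_l)\le\sigma_l^2$. Set
$$\mathcal G=L^2\big(]-\infty,\theta_0]\big)\oplus\bigoplus_{\nu\in W}L^2\big([\theta_{|\nu|},\theta_{|\nu|+1}]\big).$$

For $\nu=(\nu_1,\dots,\nu_l)$ and $f\in L^2(\mathbb R)$, define $E_\nu f\in\mathcal G$ as follows. Its first component is the restriction of $f$. For $0\le k<l$, its component of index $(\nu_1,\dots,\nu_k)$ is the restriction of $\nu_{k+1}f$. Its other components vanish. Then $(E_{\nu^+}+E_{\nu^-})/2=E_\nu$. Moreover, if $k$ is the length of the longest common prefix of $\nu$ and $\nu'$,
$$\langle E_\nu f\mid E_{\nu'}g\rangle=\int_{-\infty}^{\theta_k}fg-\epsilon\int_{\theta_k}^{\theta_{k+1}}fg,\tag{4.3}$$
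where $\epsilon=1$ if $k<\min\{|\nu|,|\nu'|\}$ and $\epsilon=0$ otherwise.

Let $\Phi(u)=\max\{0,1-|u-1|\}$, $\phi_l=\Phi(s_l-\cdot)$, and $\psi_l=\Phi'(s_l-\cdot)$. For $|\nu|=l$, set $z_\nu=E_\nu\phi_l$. Then
$$\|z_\nu\|^2=\int_{3/s_l}^2\Phi^2\in[1/3,2/3]\qquad\text{and}\qquad c_\nu=E_\nu(\phi_{l+1}-\phi_l).$$
The function $\Phi'$ has total variation $4$ and $L^1$ norm $2$. Therefore $\|\phi_{l+1}-\phi_l-\sigma_l\psi_l\|_{L^1}\le4\sigma_l^2$. Since $0\le\Phi\le1$, it follows that
$$(\forall\nu'\in W)\quad\big|\langle z_{\nu'}\mid c_\nu\rangle-\sigma_l\langle z_{\nu'}\mid E_\nu\psi_l\rangle\big|\le4\sigma_l^2.\tag{4.4}$$

(i): We have $\langle z_\nu\mid E_\nu\psi_l\rangle=\int_{3/s_l}^2\Phi\Phi'=-27\sigma_l/2$. Now use (4.4).

(ii): Let $l=|\nu|\le l'=|\nu'|$, and set $F=\sigma_l\psi_l\phi_{l'}+\sigma_{l'}\phi_l\psi_{l'}$. By (4.3) and (4.4), it suffices to show that
$$\int_{\theta_k}^{\theta_{k+1}}|F|\le16\sigma_l^2\qquad\text{and}\qquad\int_{-\infty}^{\theta_k}F\le0.\tag{4.5}$$
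We have $|F|\le2\sigma_l$, and $F$ vanishes to the left of $s_l-2$. If $\theta_{k+1}\ge s_l-2$, then $s_k\ge s_l-3\ge s_l/2$, whence $\theta_{k+1}-\theta_k\le2\sigma_k\le8\sigma_l$. This proves the first inequality.

For the second, set $u=s_l-\theta_k$ and $v=s_{l'}-\theta_k$, so that $3/s_l\le u\le v$. Integration by parts gives
$$\int_{-\infty}^{\theta_k}F=-\sigma_{l'}\Phi(u)\Phi(v)+(\sigma_l-\sigma_{l'})I,\quad\text{where}\quad I=\int_0^{+\infty}\Phi'(u+r)\Phi(v+r)\,dr.$$
If $u\ge1$ or $v\ge2$, then $I\le0$ and we are done. Otherwise $\Phi(u)=u\ge3/s_l$ and $s_{l'}-s_l=v-u<2$, so that
$$\sigma_l-\sigma_{l'}=\sigma_{l'}\frac{v-u}{s_l}\Big(2+\frac{v-u}{s_l}\Big)\le\sigma_{l'}\frac{3v}{s_l}\le\sigma_{l'}\Phi(u)\,v.$$
Furthermore, $I\le\int_v^2\Phi$ and $v\int_v^2\Phi\le\Phi(v)$. The latter holds for $v\le1$ because $\int\Phi=1$, and for $1\le v\le2$ because $\int_v^2\Phi=\Phi(v)^2/2$. Hence $(\sigma_l-\sigma_{l'})I\le\sigma_{l'}\Phi(u)\Phi(v)$, and (4.5) follows.

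(iii): Let $|\nu|=l$ and $|\nu'|=l'$. The scalar product vanishes unless $s_{l'}\ge s_l-2$. In that case its modulus is at most $\|\phi_{l'+1}-\phi_{l'}\|_{L^1}\le2\sigma_{l'}\le8\sigma_l$.

(iv): Take the union of orthonormal bases of the summands of $\mathcal G$, and recall that $\phi_l$ vanishes to the left of $s_l-2$. ∎

**Theorem 4.3.** *Let $\mathcal H$ be separable and infinite-dimensional. There exist a firmly nonexpansive operator $T$ on $\mathcal H$, a point $x_0\in\mathcal H$, and integers $\ell_1(n),\ell_2(n)\in\{0,\dots,n\}$ such that the iteration*
$$(\forall n\in\mathbb N)\quad x_{n+1}=T\Big(\frac{x_{\ell_1(n)}+x_{\ell_2(n)}}2\Big)\tag{4.6}$$
*has the following properties.*

*(i) $\operatorname{Fix}T=\{0\}$.*

*(ii) $\ell_1(n)\to+\infty$, $\ell_2(n)\to+\infty$, and the associated rule is ergodic.*

*(iii) The sequence $(x_n)$ does not converge weakly, and it has a nonzero weak cluster point.*

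*(iv) The sequence $(x_n-Tx_n)$ does not tend to $0$.*

Iteration (4.6) is the error-free instance of (1.1) with $T_0=T$, $T_1=T_2=\mathrm{Id}$, and $\omega_1=\omega_2=1/2$.

*Proof.* We must produce, from one starting point, all the vectors $z_\nu$ of a given arbitrarily large depth. A main orbit will visit orthonormal vectors $u_1,u_2,\dots$ along slower and slower arcs, in the spirit of [9, 12]. Points far ahead on this orbit will tag many copies of one midpoint, so that each copy can be steered toward a different $z_\nu$. The copies will then be merged along the tree.

Set $\beta=2^{-7}$ and $\gamma=2^{-6}$. Fix $\delta>0$ such that $\delta+2\sqrt{3\delta}\le\gamma/8$, and apply Lemma 4.2. We may take $\mathcal H=\mathcal G\oplus\mathcal K$, where $\mathcal K$ has an orthonormal basis $(u_k)_{k\ge1}\cup(u_k')_{k\ge1}$. Choose successively positive integers $N_1<P_1<L_1<N_2<P_2<\cdots$ such that
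$$\sum_{k\ge1}\Big(\frac5{N_k}+\frac{6(N_k+1)}{P_k}+P_k\chi_{L_k}+\frac{6(P_k+L_k)}{N_{k+1}}\Big)\le\delta.\tag{4.7}$$
This is possible because each of the four terms tends to $0$ as the last-chosen integer in it grows.

**Step 1: the model orbit.** We define a set of nodes $v$, each with a position $p_v$. The initial node $\mathsf a(1,0)$ has position $u_1$. Every other node has two predecessors $v',v''$, possibly equal, and we set
$$b_v=\tfrac12(p_{v'}+p_{v''})-p_v.$$
Generation $k\ge1$ consists of four finite groups.

*The arc $\mathsf A_k$.* For $1\le j\le N_k$, both predecessors of $\mathsf a(k,j)$ are $\mathsf a(k,j-1)$. Its position is
$$\frac{u_k+u_{k+1}}2+\cos\Big(\frac{\pi j}{N_k}\Big)\frac{u_k-u_{k+1}}2+\sin\Big(\frac{\pi j}{N_k}\Big)\frac{u'_k}{\sqrt2}.$$
The node $\mathsf a(k,N_k)$, at position $u_{k+1}$, is also called $\mathsf a(k+1,0)$. Here $\|b_v\|^2\le5/N_k^2$.

*The midpoint $\mathsf M_k$.* This single node has predecessors $\mathsf a(k,0)$ and $\mathsf a(k+1,0)$, and position $(u_k+u_{k+1})/2$. Here $b_v=0$.

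*The segments $\mathsf S_k$.* Assign distinct integers $\iota(\nu)\ge k+2$ to the words $\nu$ of length $L_k$. For such a word and $1\le j\le P_k$, the node $\mathsf s(k,\nu,j)$ has position
$$\Big(\frac14-\frac\tau8\Big)u_k+\frac14u_{k+1}+\Big(\frac12-\tau\beta\Big)u_{\iota(\nu)}+\tau\gamma z_\nu,\quad\text{where}\quad\tau=\frac j{P_k}.$$
If $j=1$, its predecessors are $\mathsf M_k$ and $\mathsf a(\iota(\nu),0)$. Otherwise both are $\mathsf s(k,\nu,j-1)$. In either case,
$$b_v=\frac1{P_k}\Big(\frac18u_k+\beta u_{\iota(\nu)}-\gamma z_\nu\Big).$$

*The descent $\mathsf D_k$.* For $|\nu|<L_k$, the node $\mathsf d(k,\nu)$ has predecessors $\mathsf d(k,\nu^+)$ and $\mathsf d(k,\nu^-)$, where $\mathsf d(k,\nu)$ stands for $\mathsf s(k,\nu,P_k)$ when $|\nu|=L_k$. The $\mathcal G$-component of its position is $\gamma z_\nu$. The $\mathcal K$-component is the mean of those of its predecessors. Here $b_v=\gamma c_\nu$.

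All positions lie in the unit ball. Their $\mathcal G$-components have norm at most $\gamma$, and their coordinates along the vectors $u_j$ lie in $[0,1]$.

**Step 2: approximate monotonicity.** Let $V$ consist of the noninitial nodes and an extra element $\mathsf o$, with $p_{\mathsf o}=b_{\mathsf o}=0$ and $\eta_{\mathsf o}=0$. Set
$$\eta_v=\begin{cases}5/N_k^2+6/P_k,&\text{if }v\in\mathsf A_k;\\ 6/P_k,&\text{if }v=\mathsf M_k;\\ \chi_{L_k}+6/N_{k+1},&\text{if }v\in\mathsf S_k;\\ 2\zeta_{|\nu|}+6/N_{k+1},&\text{if }v=\mathsf d(k,\nu)\in\mathsf D_k.\end{cases}$$
We claim that (4.1) holds. Its left-hand side is $\Delta(v,w)+\Delta(w,v)$, where $\Delta(v,w)=\langle p_v-p_w\mid b_v\rangle$.

Order the groups as $\mathsf A_1,\mathsf M_1,\mathsf S_1,\mathsf D_1,\mathsf A_2,\dots$, with $\mathsf o$ after all of them. Two estimates will be used repeatedly.

- **[a]** Suppose that $v$ is in generation $k$, and that $w$ is in a later group and is not a descent node. Then $\Delta(w,v)\ge-2\|b_w\|$. This is at least $-6/P_k$ in all cases, and at least $-6/N_{k+1}$ if $v\in\mathsf S_k\cup\mathsf D_k$.
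- **[b]** Suppose that $w$ is a descent node with word $\nu$ and that $v$ is not a descent node. By Lemma 4.2(i) and (iii), $\Delta(w,v)\ge-\zeta_{|\nu|}-\chi_{L_k}$ if $v\in\mathsf S_k$. If $v$ is not a segment node, then $\Delta(w,v)\ge-\zeta_{|\nu|}$.

By symmetry, we may assume that $w$ lies in the group of $v$ or in a later one.

*Case $v\in\mathsf A_k$.* If $w\in\mathsf A_k$, one rotation maps $p_v,p_w$ to $p_v+b_v,\;p_w+b_w$. Hence
$$\langle p_v-p_w\mid b_v-b_w\rangle=-\tfrac12\|b_v-b_w\|^2\ge-10/N_k^2.$$
If $w$ is in a later group, then $\langle p_w\mid u_k'\rangle=0$ and $\langle p_w\mid u_k-u_{k+1}\rangle\le0$. The vector $b_v$ is a nonnegative multiple of $u_k-u_{k+1}$ plus a multiple of $u'_k$, so $\langle p_w\mid b_v\rangle\le0$. Since $\|p_v\|=\|p_v+b_v\|=1$, we get $\Delta(v,w)\ge-\|b_v\|^2/2\ge-5/N_k^2$. Combine this with [a] or [b].

*Case $v=\mathsf M_k$.* Here $\Delta(v,w)=0$, and [a] or [b] applies if $w\neq v$.

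*Case $v=\mathsf s(k,\nu,j)$.* Suppose first that $w=\mathsf s(k,\nu',j')$. If $\nu'=\nu$, then $b_v=b_w$. Otherwise,
$$P_k\langle p_v-p_w\mid b_v-b_w\rangle\ge\beta(1-2\beta)-4\gamma^2\ge0.$$
Now let $w$ be in a later group. We have
$$P_k\Delta(v,w)\ge\tfrac18\langle p_v-p_w\mid u_k\rangle+\beta\langle p_v-p_w\mid u_{\iota(\nu)}\rangle-2\gamma^2.$$
If $w\in\mathsf D_k$, then $\langle p_w\mid u_k\rangle=1/8$ and $\langle p_w\mid u_{\iota(\nu)}\rangle\le1/4$, so the right-hand side is at least $\beta(1/4-\beta)-2\gamma^2\ge0$. Otherwise $\langle p_w\mid u_k\rangle=0$, and it is at least $1/64-\beta-2\gamma^2\ge0$. Thus $\Delta(v,w)\ge0$. Combine this with [a] or [b].

*Case $v=\mathsf d(k,\nu)\in\mathsf D_k$.* If $w$ is a descent node with word $\nu'$, Lemma 4.2(i)–(ii) gives
$$\langle p_v-p_w\mid b_v-b_w\rangle=\gamma^2\langle z_\nu-z_{\nu'}\mid c_\nu-c_{\nu'}\rangle\ge-2\zeta_{|\nu|}-2\zeta_{|\nu'|}.$$
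Otherwise, bound $\Delta(w,v)$ by [a], and bound $\Delta(v,w)$ by [b] with the roles of $v$ and $w$ exchanged.

This proves (4.1). Let $R$ be given by Lemma 4.1. Taking $v=\mathsf o$ and $y=0$ in (4.2) shows that $R0=0$.

A *path* is a sequence of noninitial nodes in which each node is followed by one of its predecessors. A path contains at most $N_k$ nodes of each arc $\mathsf A_k$. Its remaining nodes belong to a single generation $k$. They comprise at most one midpoint, at most $P_k$ segment nodes, and at most one descent node of each depth. By (4.7),
$$\sum_v\eta_v\le3\delta\quad\text{along every path.}\tag{4.8}$$

**Step 3: the operator.** Let $(f_r)_{r\in\mathbb N}$ be the orthonormal basis of $\mathcal H$ formed by the basis of $\mathcal K$ and that of Lemma 4.2(iv). For each $r$ there is a finite bound $K_r$ on the number of nodes $v$ of a path for which $p_v$ or $p_v+b_v$ is not orthogonal to $f_r$. Indeed, $u_j$ and $u'_j$ occur only in generations $k\le j$. A basis vector of $\mathcal G$ occurs only at finitely many segment nodes and at descent nodes of bounded depth.

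Choose $\lambda_r\in\,]0,1[$ such that $2\sum_rK_r\lambda_r\le\delta$, and define a linear operator by $\Lambda f_r=\lambda_rf_r$. Set $\rho_v=\|\Lambda p_v\|+\|\Lambda(p_v+b_v)\|$. Then
$$\sum_v\rho_v\le\delta\quad\text{along every path.}\tag{4.9}$$
Finally, set
$$T=(\mathrm{Id}-\Lambda)\circ R\circ(\mathrm{Id}-\Lambda).$$
Since $\mathrm{Id}-\Lambda$ is self-adjoint with norm at most $1$, the operator $T$ is firmly nonexpansive.

**Step 4: the iteration.** Every node has finitely many iterated predecessors. We can therefore enumerate the nodes as $v_0=\mathsf a(1,0),v_1,v_2,\dots$ so that each comes after its predecessors. Let $\ell_1(n),\ell_2(n)$ be the indices of the predecessors of $v_{n+1}$. Start (4.6) at $x_0=u_1$, and write $x_v$ for the iterate attached to the node $v$.

(i): We have $T0=0$ and $\|Tx\|\le\|x-\Lambda x\|<\|x\|$ for $x\ne0$.

(ii): Each node is a predecessor of finitely many nodes, so $\ell_i(n)\to+\infty$. A predecessor of a node of generation at least $k$ is either of generation at least $k$ or equal to $\mathsf a(k,0)$. Given a test sequence, take $k$ so large that none of these nodes carries an error. They then all carry the same value as $\mathsf a(k,0)$. Thus the test sequence is eventually constant.

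(iii): Set $d_v=\|x_v-p_v\|$. By (4.2) and (4.6),
$$d_v\le\|\Lambda p_v\|+\sqrt{\big(\max\{d_{v'},d_{v''}\}+\|\Lambda(p_v+b_v)\|\big)^2+4\eta_v}.$$
Let $Q_v$ and $H_v$ be the largest sums of the numbers $\rho_w$ and $\eta_w$, respectively, along paths starting at $v$; both are $0$ at the initial node. For nonnegative $a,H,\eta$ we have
$$\sqrt{(a+2\sqrt H)^2+4\eta}\le a+2\sqrt{H+\eta}.$$
Induction therefore gives $d_v\le Q_v+2\sqrt{H_v}$. By (4.8) and (4.9), $d_v\le\delta+2\sqrt{3\delta}\le\gamma/8$ for every node.

Set $e=z_\varnothing/\|z_\varnothing\|$. At every arc node, $\langle x_v\mid e\rangle\le\gamma/8$. At each of the infinitely many nodes $\mathsf d(k,\varnothing)$,
$$\langle x_v\mid e\rangle\ge\gamma/2-\gamma/8=3\gamma/8.$$
Since $(x_n)$ is bounded, both claims follow.

(iv): This follows from (i), (iii), and (F3). ∎

## 5. Applications

### 5.1. Block updates and asynchronous splitting

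We first consider (1.1) when each operator has at most one evaluation in progress. Below, $T_i$ is evaluated at the iterates of indices $k_{i,0}<k_{i,1}<\cdots$, and each result is incorporated before the next evaluation starts.

**Proposition 5.1.** *Suppose that, for every $i\in\{1,\dots,m\}$ and every $p\ge1$,*
$$\ell_i(k_{i,p}-1)=k_{i,p-1}\quad\text{and}\quad\ell_i(n)\in\{k_{i,p-1},k_{i,p}\}\ \text{ for }\ k_{i,p}\le n<k_{i,p+1}.\tag{5.1}$$
*Then the rule is ergodic.*

*Proof.* The columns of the mean array are finitely supported. Fix $M\ge\max_ik_{i,1}$, and define $p_i$ by $k_{i,p_i}\le M<k_{i,p_i+1}$. Let $i$ maximize $M'=k_{i,p_i+2}$.

No move leads from a state above $M'$ into $\{0,\dots,M\}$. Hence the chain started at any $n>M$ visits $\{M+1,\dots,M'\}$. From there, at most three consecutive moves with first component $i$ lead to $k=k_{i,p_i-1}$. Thus $g_{n,k}\ge\omega^3$. Since $k\to+\infty$ with $M$, Corollary 2.4 applies. ∎

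**Example 5.2.** Consider the block updates of [5], with nonempty blocks $I_n$ such that every index lies in infinitely many of them. The initial memory affects finitely many iterations, so it can be absorbed into the errors $e_{0,n}$. Condition (5.1) holds, and the rule is ergodic.

On the other hand, *its mean array is concentrating if and only if, for some $K$, any $K$ consecutive blocks cover $\{1,\dots,m\}$.* Sufficiency is shown in [5, Proposition 2.3 and Example 2.4]. For necessity, suppose that $i\notin I_n$ for $a<n\le b$. From each state in $\{a+2,\dots,b+1\}$, the chain enters $\{0,\dots,a\}$ with probability at least $\omega_i$. It enters this set only once, so
$$\omega_i\sum_{k=a+2}^{b+1}g_{n,k}\le1.$$
By (2.4), the lengths $b-a$ are bounded.

**Example 5.3.** Let $g$ be a proper lower semicontinuous convex function on $\mathbb R^N$. Let $f_1,\dots,f_m$ be convex with $L_i$-Lipschitzian gradients, and suppose that $g+m^{-1}\sum_if_i$ has a minimizer. Take $\gamma_i\in\,]0,2/L_i[$ and set
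$$\gamma=\frac m{\sum_i\gamma_i^{-1}},\qquad\omega_i=\frac\gamma{m\gamma_i},\qquad T_0=\operatorname{prox}_{\gamma g},\qquad T_i=\mathrm{Id}-\gamma_i\nabla f_i.$$
These operators are averaged and $C$ is the set of minimizers.

With one local repetition, the asynchronous method of [14] is, up to initialization, iteration (1.1) under (5.1). Here the $k_{i,p}$ are the times at which worker $i$ exchanges data with the master. If every worker does so infinitely often, Proposition 5.1 and Theorem 3.2 show that the iterates converge to a minimizer. For this version of the method, this removes the bound on the delays that [14, Theorem 3.4] requires when the minimizer is not unique.

### 5.2. Mann's mean value process

**Corollary 5.4.** *Let $(\mu_{n,j})$ be a regular array. The process*
$$x_{n+1}=T\Big(\sum_{j=0}^n\mu_{n,j}x_j\Big)+e_n$$
*converges for every Euclidean space, every averaged operator $T$ with a fixed point, every $x_0$, and all summable errors, if and only if $\lim_ng_{n,k}$ exists for every $k$. In $\ell^2$ this condition does not ensure weak convergence, even without errors and for a firmly nonexpansive operator with a unique fixed point.*

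*Proof.* For $m=1$, every test sequence agrees eventually with a finite linear combination of the sequences $(g_{n,k})_n$. Each of these sequences is generated by the process with $T=\mathrm{Id}$ on $\mathbb R$. The first claim thus follows from Corollary 3.3. The second follows from Theorem 4.3, applied to the mean array of (4.6). ∎

**Example 5.5.** Let $(q_r)_{r\ge1}$ be a probability distribution. Set $\mu_{n,j}=q_{n+1-j}$ for $1\le j\le n$, and $\mu_{n,0}=\sum_{r>n}q_r$. For $k\ge1$, the sequence $(g_{k+n,k})_n$ is the renewal sequence of $q$.

Let $d=\gcd\{r:q_r>0\}$. By the renewal theorem [8, Chapter XIII], this sequence vanishes off the multiples of $d$ and tends to $d/\sum_rrq_r$ along them. Consequently:

- Mann's process converges in the sense of Corollary 5.4 if and only if $d=1$ or $\sum_rrq_r=+\infty$.
- The array is concentrating if and only if $d=1$ and $\sum_rrq_r<+\infty$.
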